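# Pivot Order Matters: Sparse Determinants and Inverses at the Average Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-limited solvers for sparse inverse covariance estimation obtain the log-determinant and the inverse of a $p\times p$ matrix from $p$ iterative solves. At condition number $\kappa$, the standard bound is about $p\sqrt\kappa$ matrix-vector products. We show that renumbering the variables lowers it to $\sum_j\sqrt{\alpha_{\max}/\alpha_j}$, where the $\alpha_j$ are the eigenvalues. A small eigenvalue is thus paid for once instead of $p$ times. Within this budget, up to logarithmic factors, we find the order and compute to high precision the log-determinant and its derivatives in linear memory, as well as the entire inverse. Near a graphical lasso solution on standardized data, a solve then takes $\tilde O(\lambda^{-1/2})$ iterations on average. Moreover, every symmetric matrix with $O(p)$ nonzeros can be inverted at most real shifts in $\tilde O(p^2)$ time, which is nearly linear in the size of the output.

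## 1 Introduction

Given a sample covariance matrix $S$ on $p$ variables, the graphical lasso estimates the inverse covariance by

$$X^*=\arg\min_{X\succ0}f(X),\qquad f(X)=-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1. \tag{1}$$

For very large $p$, even the Cholesky factor of a sparse iterate may not fit in memory. The BigQUIC algorithm of Hsieh et al. [1] therefore computes each column of the inverse by conjugate gradients (CG). It computes determinants one Schur complement pivot at a time, by a formula equivalent to

$$\log\det A=-\sum_{i=1}^p\log(\mathbf y_i)_i,\qquad A_{i:p}\,\mathbf y_i=\mathbf e_i, \tag{2}$$

where $A_{i:p}$ is the principal submatrix on $i,\dots,p$. With $m$ nonzeros, either task costs $O(mpT)$, and the usual bound on the iteration count $T$ grows like $\sqrt\kappa$.

Other methods have different limitations. Stochastic estimators [2, 3] take time polynomial in the inverse accuracy. Subspace methods [4] store dense bases, and direct selected inversion [5] needs the Cholesky factor. Wiedemann's method [6] relies on exact arithmetic. For $m=O(p)$, block Krylov methods with fast matrix multiplication invert a matrix over a finite field in time $O(p^{2.2131})$ [7], and solve one polynomially conditioned real system in time $O(p^{2.2716})$ [8, 9]. Sketched preconditioners [10] remove the effect of large eigenvalues, but their cost still depends on the smallest one.

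The left side of (2) does not depend on how the variables are numbered, but the $p$ linear systems do. *What does (2) cost in the best order?*

We show that its condition-number cost is, within a factor $8\pi$,

$$K(A)=\operatorname{tr}A^{-1/2},\qquad\text{with $A$ scaled so that }\|A\|\le1.$$

Three observations turn this into an algorithm. First, a nearly best order can be found from a few shifted solves, without forming $A^{-1}$. Second, the systems in (2) also give gradient entries and Hessian products. Third, by symmetry, part of each column of $A^{-1}$ is known from the earlier columns, so the full inverse can be computed from the same easier submatrices.

The selection of one well-conditioned submatrix is known. Our existence argument uses the barrier method of Spielman and Srivastava [11], and for a single subset it is a finite form of the sampling theorem of [12]. Our sampling step is ridge leverage score sampling [13, 14] applied to $A^{-1}$, with scores estimated by random projection as in [15]. Coarse-to-fine orders are also used in algebraic multigrid [16] and for elliptic kernels [17]. To our knowledge, the characterization of the best order and the running times below are new.

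Section 2 describes the obstacles and Section 3 gives the algorithm. Section 4 states the guarantees and Section 5 applies them. Proofs are in the Appendix.

## 2 Difficulties in removing the condition number

Throughout, $A$ is symmetric with $I/\kappa\preceq A\preceq I$ and has eigenvalues $\alpha_1\le\dots\le\alpha_p$. Thus $p\le K(A)\le p\sqrt\kappa$. For an accuracy $0<\epsilon<1/2$, put $\Lambda=\log(2p\kappa/\epsilon)$. The notation $\tilde O$ hides powers of $\Lambda$. A crude value of $\kappa$ suffices, because it enters our bounds only through $\Lambda$.

A *product* means one multiplication of a vector by $A$, together with $O(p)$ further operations. Principal submatrices are applied by padding with zeros. Memory bounds exclude the input.

**Difficulty in the determinant.** A natural order can be very poor, even for exact CG. Take the chain $\operatorname{tridiag}(-1,2,-1)$, numbered from one end. In the Schur complement form of [1], $T\le p-i$ steps of CG explore the next $T$ coordinates. They return the pivot $1+1/(T+1)$ in place of $1+1/(p-i+1)$, so all errors have the same sign.

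With at most $p^2/20$ steps in total, at least $p/4-1$ indices have both $T\le p/10$ and $i\le3p/4$. The error in the log-determinant is then at least

$$\Big(\frac p4-1\Big)\Big(\frac1{p/10+2}-\frac4p\Big)\longrightarrow\frac32 .$$

Yet after scaling by $1/4$, this matrix has $K=\sum_j1/\sin\frac{j\pi}{2p+2}=O(p\log p)$.

**Difficulty in the inverse.** The systems $A\mathbf w_i=\mathbf e_i$ share one matrix, so renumbering alone does nothing for them. Each solve must resolve the same slow eigenvectors again. Deflating those eigenvectors replaces iterations with dense storage and dense multiplication. We need to reuse the earlier work through sparse operations only.

## 3 The proposed algorithm

### 3.1 Ordering the variables

Define the smoothed eigenvalue count

$$d(\theta)=\sum_j\frac{\theta}{\alpha_j+\theta}=\sum_i\theta\,\big((A+\theta I)^{-1}\big)_{ii}.$$

The $i$th term of the last sum measures how much variable $i$ takes part in eigenvectors with eigenvalue below about $\theta$. We sample $O(\Lambda d(\theta))$ variables according to these terms. Deleting them raises the smallest eigenvalue to at least $\theta$.

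We do this at each scale $\theta_\ell=2^{-\ell}$. The *level* of a variable is the largest $\ell$ at which it is sampled, and variables of high level come first. Let $V_\ell$ be the set of variables of level at most $\ell$. We will show that

$$A_{V_\ell V_\ell}\succeq2^{-\ell-1}I,\qquad\sum_i2^{\operatorname{level}(i)/2}=O(\Lambda K(A)). \tag{3}$$

### 3.2 Determinant, gradient and Hessian

Pad $\mathbf y_i$ and $A_{i:p}^{-1}$ with zeros, and put $c_i=(\mathbf y_i)_i$. Block inversion gives $A_{i:p}^{-1}-A_{i+1:p}^{-1}=\mathbf y_i\mathbf y_i^T/c_i$. Hence

$$A^{-1}=\sum_i\frac{\mathbf y_i\mathbf y_i^T}{c_i}. \tag{4}$$

Differentiating in a symmetric direction $D$, with $\mathbf z_i=A_{i:p}^{-1}D\mathbf y_i$, gives

$$A^{-1}DA^{-1}=\sum_i\left[\frac{\mathbf z_i\mathbf y_i^T+\mathbf y_i\mathbf z_i^T}{c_i}-\frac{(\mathbf z_i)_i\,\mathbf y_i\mathbf y_i^T}{c_i^2}\right]. \tag{5}$$

We accumulate only the required entries of these sums and discard each vector after use.

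### 3.3 The full inverse

Compute the columns $\mathbf w_i$ of $A^{-1}$ in order of decreasing level. Suppose $i$ has level $\ell$. Put $V=V_\ell$ and let $U$ be its complement. The columns indexed by $U$ are already known, so

$$(\mathbf w_i)_u=(\mathbf w_u)_i\quad(u\in U),\qquad A_{VV}(\mathbf w_i)_V=\mathbf e_i-A_{VU}(\mathbf w_i)_U. \tag{6}$$

The copied entries act as boundary values, and the remaining system has the better conditioning in (3). Symmetry is used similarly in the Takahashi recurrences [5], but here no factorization is needed.

### 3.4 Summary of the algorithm

---

**Algorithm 1: Ordered solves**

**Input:** $A$, $\kappa$, $\epsilon$. Set $\gamma=\lceil C\Lambda\rceil$ for a large absolute constant $C$.

1. Set $u_i=1$ and $\operatorname{level}(i)=0$ for all $i$.
2. For $\ell=1,2,\dots$, with $\theta=2^{-\ell}$:
   - (a) For each of $\gamma$ independent random sign vectors $\mathbf g$, solve $(A+\theta I)\mathbf x=\mathbf g$ to Euclidean error $1/20$, and add $2\theta x_i^2/\gamma$ to each $u_i$.
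   - (b) If $\theta\sum_iu_i<1/2$, set $L=\ell$ and go to step 3.
   - (c) Put each $i$ in $B_\ell$ independently with probability $\pi_i=\min(1,\gamma\theta u_i)$. Set $\operatorname{level}(i)=\ell$ for $i\in B_\ell$.
3. Number the variables by decreasing level.
4. Evaluate (2), (4), (5) or (6). For variable $i$, give the solver the eigenvalue lower bound $2^{-\operatorname{level}(i)-1}$.

---

**Parallelization.** The $p$ terms of (2), (4) and (5) can be computed independently. So can the columns of any one level in (6), and there are $O(\Lambda)$ levels.

## 4 Complexity analysis

For a given order, let $\mu_i$ be the smallest eigenvalue of $A_{i:p}$. The standard iteration bound for (2) is $\sum_i\mu_i^{-1/2}$ times a logarithm. Our first theorem determines the minimum of this sum up to a constant. It says that Cauchy interlacing can be reversed on average.

**Theorem 1.** *For every positive definite $A$ and every $0<q<1$,*

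$$\operatorname{tr}A^{-q}\ \le\ \min_{\text{orders}}\ \sum_{i=1}^p\mu_i^{-q}\ \le\ \frac{16\pi q}{\sin\pi q}\,\operatorname{tr}A^{-q}.$$

*In particular, for $q=1/2$ the minimum lies between $K(A)$ and $8\pi K(A)$. For $q=1$, no upper bound with a constant independent of $p$ holds.*

The proof is in Appendix 6.1. The lower bound concerns the condition-number cost; CG can stop sooner on special spectra.

The next two theorems include the cost of finding the order. We use a Chebyshev solver, which lets us account for rounding errors.

**Theorem 2.** *With probability at least $1-\epsilon$, Algorithm 1 computes each of the following to additive error $\epsilon$, using $O(\Lambda^2K(A))$ products and words of $O(\Lambda)$ bits:*

1. *$\log\det A$, in $O(p)$ words of memory;*
2. *any prescribed $s$ entries of $A^{-1}$, in $O(p+s)$ words and with $O(ps)$ further operations;*
3. *any prescribed $s$ entries of $A^{-1}DA^{-1}$, for symmetric $D$ with $\|D\|\le1$, with the resources of part 2 and $p$ multiplications by $D$.*

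The proof is in Appendices 6.2 and 6.3.

**Theorem 3.** *With probability at least $1-\epsilon$, Algorithm 1 computes every entry of $A^{-1}$ to error $\epsilon$. It uses $O(\Lambda^3K(A))$ products, words of $O(\Lambda^2)$ bits, and $O(p)$ words besides the output.*

*For $1\le r\le p/32$, a variant replaces $K(A)$ by $K_r(A)=\sum_{j>r}\alpha_j^{-1/2}$, at the price of $\tilde O(r^3)$ further operations and $\tilde O(r^2)$ further words.*

The proof is in Appendix 6.4. The output already has $p^2$ entries, so the $p^{2/3}$ smallest eigenvalues affect the running time only through logarithms.

These bounds give no gain when a constant fraction of the eigenvalues lie near $1/\kappa$. At the other extreme, if $\alpha_j\asymp(j/p)^2$, then $\sqrt\kappa\asymp p$ and $K(A)\asymp p\log p$. The bound for the whole inverse is then within logarithmic factors of the standard bound for one solve.

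## 5 Applications

The results in this section are theoretical, and we report no experiments. Both corollaries are proved in Appendix 6.5.

**Sparse inverse covariance estimation.** The solution of (1) can be badly conditioned. For example, $S=\mathbf 1\mathbf 1^T$ and $\lambda<1$ give $(X^*)^{-1}=2\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$. However, the penalty always controls $K$ after a diagonal scaling. Let $R$ be diagonal with $R_{ii}=\sum_j|X_{ij}|$, and put $A=R^{-1/2}XR^{-1/2}$.

**Corollary 1.** *Let $S$ be any correlation matrix and let $0<\lambda\le1$. Let $X\succ0$ have $m$ nonzeros and satisfy $f(X)\le f(X^*)+1$. Then $A\preceq I$, we may take $\kappa=56p/\lambda$, and*

$$K(A)\le6p\sqrt{1+1/\lambda}.$$

*At $X=X^*$ the factor $6$ can be dropped. Consequently, to error $\epsilon$ and with probability $1-\epsilon$:*

1. *The value $\log\det X$, and its gradient and Hessian products on a free set of size $O(m)$, take $\tilde O(mp/\sqrt\lambda)$ time and $O(m)$ words.*
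2. *All of $X^{-1}$ takes $\tilde O(mp/\sqrt\lambda)$ time.*
3. *For $1\le k\le p$, one can cache at most $p/k$ columns of $X^{-1}$ so that each other column takes $\tilde O(\sqrt{k/\lambda})$ iterations.*

Part 3 bounds the cost of a cache miss in the block coordinate descent of [1]. These are costs per evaluation, and we do not bound the number of Newton steps. Theorems 2 and 3 also apply to positive definite iterates farther from $X^*$, with their own values of $K$.

**General sparse matrices.** Let $M$ be any nonsingular matrix with $m$ nonzeros and $\|M\|\le1$. Since $M^{-1}=(M^TM)^{-1}M^T$, Theorem 3 inverts it in time $\tilde O(m\|M^{-1}\|_*)$, where $\|\cdot\|_*$ is the sum of the singular values. For a symmetric matrix, this norm is nearly linear in $p$ at most shifts.

**Corollary 2.** *Let $H$ be any symmetric matrix with $\|H\|\le1$ and at most $m$ nonzeros, where $m\ge p$, and let $0<\delta<1$. For every $E\in[-1,1]$ outside a set of measure $\delta$, the following can be computed with probability $1-\epsilon$ in*

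$$\frac{mp}{\delta}\,\operatorname{polylog}\frac{p}{\delta\epsilon}$$

*bit operations:*

1. *the resolvent $(H-EI)^{-1}$ and the spectral projector onto the eigenvalues below $E$, to error $\epsilon$ in operator norm;*
2. *$\log|\det(H-EI)|$ to error $\epsilon$, and the exact number of eigenvalues below $E$, in $O(m)$ words.*

Take $m=O(p)$ and fixed $\delta$. A typical shift can lie within $O(1/p)$ of the spectrum, so the bound for column-by-column iteration is about $p^3$. Dense inversion takes about $p^\omega$, where $\omega<2.372$ is the matrix multiplication exponent. Part 1 takes $\tilde O(p^2)$, which is optimal up to logarithmic factors for a dense output. It assumes nothing about the sparsity pattern and uses no fast matrix multiplication.

## 6 Appendix

We begin with the standard solver guarantee, including precision.

**Lemma 1.** *Let $tI\preceq M\preceq I$, with $0<t,\eta\le1/2$, and let $\|\mathbf b\|\le1$. Then $M^{-1}\mathbf b$ can be computed to Euclidean error $\eta$ with $O(t^{-1/2}\log\frac1{t\eta})$ products, using $O(p)$ words of $O(\log\frac p{t\eta})$ bits.*

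*Proof.* Put $Z=((1+t)I-2M)/(1-t)$ and $\rho=(1-\sqrt t)/(1+\sqrt t)$. Then $\|Z\|\le1$, and the generating function of the Chebyshev polynomials gives

$$M^{-1}=t^{-1/2}\Big(I+2\sum_{k\ge1}\rho^kT_k(Z)\Big).$$

Truncation at degree $n$ has error at most $2e^{-2n\sqrt t}/t$.

Evaluate $T_k(Z)\mathbf b$ by the three-term recurrence. An error made $k$ steps earlier is multiplied by the second-kind polynomial $U_k(Z)$, whose norm is at most $k+1$. Rounding errors are therefore amplified only by a polynomial in $n$, $p$ and $1/t$. □

### 6.1 Proof of Theorem 1

**Lemma 2.** *If $k=4d(\theta)$ is an integer smaller than $p$, then some $k$ variables can be deleted from $A$ to leave a matrix $\succ\theta I$.*

*Proof.* Let $M\succ0$ have order at least two, and suppose $N=M^{-1}$ satisfies $\operatorname{tr}N\le\Phi$. Deleting variable $i$ gives a matrix $M_{-i}$ whose padded inverse is

$$N'=N-N\mathbf e_i\mathbf e_i^TN/N_{ii}.$$

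The trace drops by $(N^2)_{ii}/N_{ii}$. Averaging with weights $N_{ii}$ shows that for some $i$ this drop is at least $\operatorname{tr}N^2/\Phi$. Choose that $i$.

Since $0\preceq N'\preceq N$, we have $\operatorname{tr}N'^2\le\operatorname{tr}N^2$, and each eigenvalue $\nu$ of $N'$ is at most $\Phi$. For such $\nu$,

$$\frac{\nu}{1-\nu/(2\Phi)}\le\nu+\frac{\nu^2}\Phi .$$

Thus $M'=M_{-i}-I/(2\Phi)$ is positive definite, and

$$\operatorname{tr}M'^{-1}\le\operatorname{tr}N'+\operatorname{tr}N'^2/\Phi\le\Phi .$$

Start from $M=A+\theta I$ and $\Phi=d(\theta)/\theta$, and repeat this step $k$ times. The total shift is $k/(2\Phi)=2\theta$, which proves the claim. □

For each $\ell\ge0$ with $2^{\ell+1}\le p$, choose $s_\ell$ with $d(s_\ell)=2^{\ell-2}$. This is possible because $d$ increases continuously from $0$ to $p$. Lemma 2 gives a deletion set of size $2^\ell$ for $s_\ell$. List these sets by increasing $\ell$, omitting repeated variables, and then list the remaining variables.

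Suppose $2^{\ell+1}\le i<2^{\ell+2}$. The first $i-1$ positions contain the $\ell$th set, so $\mu_i>s_\ell$ and $d(\mu_i)>i/16$. Also $d(\mu_1)\ge1/2$. Therefore

$$\#\{i:\mu_i\le\theta\}\le16\,d(\theta)\qquad\text{for all }\theta>0.$$

Integrating against $q\theta^{-q-1}$ gives

$$\sum_i\mu_i^{-q}\le16q\sum_j\int_0^\infty\frac{\theta^{-q}}{\alpha_j+\theta}\,\mathrm d\theta=\frac{16\pi q}{\sin\pi q}\operatorname{tr}A^{-q}.$$

The lower bound follows from Cauchy interlacing, which gives $\mu_i\le\alpha_i$ in every order.

For $q=1$, take $A=I-\mathbf 1\mathbf 1^T/(p+1)$. Then $\operatorname{tr}A^{-1}=2p$. Every order has $\mu_i=i/(p+1)$, so $\sum_i\mu_i^{-1}\ge p\log p$. □

### 6.2 Analysis of the ordering step

We use three concentration bounds.

- **Random signs [18].** For a fixed vector $\mathbf v$, the mean of $(\mathbf v^T\mathbf g)^2$ over $\gamma$ independent sign vectors lies in $[\frac34,\frac54]\|\mathbf v\|^2$, except with probability $2e^{-c\gamma}$. Here $c>0$ is absolute.
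- **Matrix Chernoff [19].** A sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $1/\gamma$ and with total mean $I$, is $\succeq I/2$ except with probability $pe^{-\gamma/8}$.
- **Scalar Chernoff.** A sum of independent Bernoulli variables with mean at most $b$ exceeds $2b$ with probability at most $e^{-b/3}$.

Set $B_0=\{1,\dots,p\}$ and $B_L=\emptyset$.

**Lemma 3.** *With probability at least $1-\epsilon$:*

1. *$\theta_L\ge1/(32\operatorname{tr}A^{-1})$, so $L=O(\Lambda)$;*
2. *$|B_\ell|\le16\gamma\,d(\theta_\ell)$ for all $\ell$;*
3. *for $1\le\ell\le L$, deleting $B_\ell$ leaves a matrix $\succeq\theta_\ell I$.*

*Proof.* **Scores.** Put $\rho_i(\theta)=((A+\theta I)^{-1})_{ii}$. Fix a scale $\theta$ and let $a_i=((A+\theta I)^{-2})_{ii}$. This is the squared norm of row $i$ of $(A+\theta I)^{-1}$, and $a_i\ge1/4$.

The solver errors change the root mean square of the values $x_i$ by at most $1/20\le\sqrt{a_i}/10$. On the random-sign event, the total increment of $u_i$ therefore lies in $[\theta a_i,4\theta a_i]$. On the other hand,

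$$\frac1{x+\theta}-\frac1{x+2\theta}=\frac{\theta}{(x+\theta)(x+2\theta)}$$

shows that $\rho_i(\theta)-\rho_i(2\theta)\in[\theta a_i/2,\theta a_i]$. Since $\rho_i(1)\in[1/2,1]$, telescoping gives

$$\rho_i(\theta)\le u_i\le8\rho_i(\theta),\qquad d(\theta)\le\theta\sum_iu_i\le8d(\theta). \tag{7}$$

**Stopping.** We have $d(\theta)\le\theta\operatorname{tr}A^{-1}$, so the loop stops once $\theta<1/(16\operatorname{tr}A^{-1})$, if not earlier. This proves part 1. At termination $d(\theta_L)<1/2$, which forces $\alpha_1>\theta_L$. This proves part 3 for $\ell=L$.

**Sizes.** For $1\le\ell<L$, the mean of $|B_\ell|$ is at most $b=\gamma\theta\sum_iu_i$, and $b\ge\gamma/2$. Scalar Chernoff and (7) give part 2. For $\ell=0$, use $d(1)\ge p/2$.

**Eigenvalues.** Let $1\le\ell<L$ and condition on the scores. Put

$$\mathbf v_i=\sqrt\theta\,(A+\theta I)^{-1/2}\mathbf e_i,\qquad Y=A(A+\theta I)^{-1}+\sum_{i\in B_\ell}\frac{\mathbf v_i\mathbf v_i^T}{\pi_i}.$$

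Then $\mathbb EY=I$. If $\pi_i<1$, its summand has norm at most $\theta\rho_i(\theta)/\pi_i\le1/\gamma$. The other terms are deterministic and positive semidefinite, so they can be split into pieces of norm at most $1/\gamma$.

Matrix Chernoff gives $Y\succeq I/2$. Conjugating by $(A+\theta I)^{1/2}$ yields

$$A+\theta\sum_{i\in B_\ell}\frac{\mathbf e_i\mathbf e_i^T}{\pi_i}\succeq\frac12(A+\theta I).$$

For $\mathbf x$ vanishing on $B_\ell$, this says $\mathbf x^TA\mathbf x\ge\theta\|\mathbf x\|^2$, proving part 3.

Finally, take a union bound over $p$ rows and at most $\log_2(32p\kappa)$ scales. The total failure probability is at most $\epsilon$ when $C$ is large. □

We now deduce (3). The set $V_\ell$ is disjoint from $B_{\ell+1}$, which gives the eigenvalue bound. For any $\alpha>0$, splitting at $\theta_\ell=\alpha$ and summing two geometric series gives

$$\sum_\ell\frac{\theta_\ell^{1/2}}{\alpha+\theta_\ell}\le7\alpha^{-1/2}. \tag{8}$$

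Hence

$$\sum_i2^{\operatorname{level}(i)/2}\le\sum_\ell|B_\ell|\theta_\ell^{-1/2}\le16\gamma\sum_\ell d(\theta_\ell)\theta_\ell^{-1/2}\le112\,\gamma K(A).$$

By Lemma 1 applied to $(A+\theta I)/2$, finding the order takes $O(\gamma\Lambda\theta_L^{-1/2})$ products. This is $O(\Lambda^2K(A))$, because $\sqrt{\operatorname{tr}A^{-1}}\le K(A)$. The sign vectors are processed one at a time, so $O(p)$ words suffice.

### 6.3 Proof of Theorem 2

If $i$ has level $\ell$, then $\{i,\dots,p\}\subseteq V_\ell$. By (3), $A_{i:p}\succeq2^{-\ell-1}I$.

The quantities in (2), (4) and (5) satisfy

$$1\le c_i\le\kappa,\qquad\|\mathbf y_i\|\le\kappa,\qquad\|\mathbf z_i\|\le\kappa^2.$$

An error $\eta\le1/2$ in each solve therefore changes each entry of each summand by $O(\kappa^{O(1)}\eta)$. No summand uses the computed value of another. It suffices to take $\eta=\epsilon/(2p\kappa)^{C'}$ for an absolute constant $C'$.

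By Lemma 1, variable $i$ then costs $O(\Lambda\,2^{\operatorname{level}(i)/2})$ products, with words of $O(\Lambda)$ bits. Summing with (3) gives $O(\Lambda^2K(A))$. Updating $s$ entries costs $O(s)$ per variable, and only a constant number of vectors are held at once. □

### 6.4 Proof of Theorem 3

Equation (6) consists of the symmetry of $A^{-1}$ and the rows of $A\mathbf w_i=\mathbf e_i$ indexed by $V$. It therefore determines the exact inverse.

Solve each system to absolute error $\eta$. Let $e_\ell$ be the largest entrywise error among columns of level at least $\ell$, with $e_L=0$. Copied entries have error at most $e_{\ell+1}$, and $\|A_{VV}^{-1}A_{VU}\|\le\kappa$. Thus

$$e_\ell\le\kappa\sqrt p\,e_{\ell+1}+\eta,\qquad\text{so}\qquad e_0\le(2\kappa\sqrt p)^L\eta.$$

Since $L=O(\Lambda)$, we can take $\log(1/\eta)=O(\Lambda^2)$. The right-hand sides have norm $O(\kappa\sqrt p)$, so Lemma 1 and (3) give the stated bounds.

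**The variant.** Remove step 2(b). Instead, stop after step 2(c) at the first level $L$ with $\theta_L\sum_iu_i<32r$.

By (7), or by $d(1)\ge p/2$ if $L=1$, we have $d(\theta_{L-1})\ge4r$. Since $d(\theta/2)\ge d(\theta)/2$, it follows that $d(\theta_\ell)\ge2r$ for every $\ell\le L$. The proof of Lemma 3 now applies to all the sampled sets, including $B_L$.

The $r$ smallest eigenvalues contribute at most half of each $d(\theta_\ell)$. By (8),

$$\sum_{\ell\le L}d(\theta_\ell)\theta_\ell^{-1/2}\le14K_r(A).$$

Hence $\theta_L^{-1/2}=O(K_r(A))$ and $\sum_\ell|B_\ell|\theta_\ell^{-1/2}=O(\Lambda K_r(A))$.

Let $B=B_L$ and let $V$ be its complement. Then $|B|=O(\Lambda r)$ and $A_{VV}\succeq\theta_LI$. Use $|B|$ solves to form

$$A_{BB}-A_{BV}A_{VV}^{-1}A_{VB}.$$

Its spectrum lies in $[1/\kappa,1]$. Dense Cholesky inversion therefore gives $(A^{-1})_{BB}$ in $O(|B|^3)$ operations, losing $O(\Lambda)$ bits. Another $|B|$ solves give

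$$(A^{-1})_{VB}=-A_{VV}^{-1}A_{VB}(A^{-1})_{BB}.$$

This completes the columns of level $L$. The lower levels follow from (6) as before. □

### 6.5 Proofs of the corollaries

**Corollary 1.** The matrix $R-X$ is diagonally dominant with nonnegative diagonal, so $A\preceq I$. By Cauchy–Schwarz,

$$K(A)^2\le p\operatorname{tr}A^{-1},\qquad\operatorname{tr}A^{-1}\le\|X\|_1\max_i(X^{-1})_{ii}. \tag{9}$$

Put $W^*=(X^*)^{-1}$. The optimality conditions for (1) give

$$|W^*_{ij}-S_{ij}|\le\lambda,\qquad W^*_{ii}=1+\lambda,\qquad\operatorname{tr}(SX^*)+\lambda\|X^*\|_1=p.$$

Thus $\|X^*\|_1\le p/\lambda$, and (9) proves the bound at $X^*$.

For general $X$, let $\nu_j$ be the eigenvalues of $W^*X$. Since $\operatorname{tr}(SX)+\lambda\|X\|_1\ge\operatorname{tr}(W^*X)$,

$$1\ge f(X)-f(X^*)\ge\sum_j(\nu_j-1-\log\nu_j).$$

Every term is nonnegative, so each $\nu_j$ lies in $[1/7,4]$. It follows that $X^{-1}\preceq7W^*$ and

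$$\lambda\|X\|_1\le f(X)+\log\det X\le1+p+\sum_j\log\nu_j\le4p.$$

By (9), $\operatorname{tr}A^{-1}\le28p(1+1/\lambda)$, which gives the claimed $K(A)$ and $\kappa$.

Also $R_{ii}\ge X_{ii}\ge1/(X^{-1})_{ii}\ge1/14$. Undoing the scaling therefore increases errors by at most a constant factor. Parts 1 and 2 follow from Theorems 2 and 3.

For part 3, Lemma 3 shows that at most $32\gamma\theta_\ell\operatorname{tr}A^{-1}$ variables have level at least $\ell$. Take the smallest $\ell$ for which this bound is at most $p/k$. Then $\theta_\ell=\Omega(\lambda/(k\Lambda))$. Cache the columns of these variables, which are the first ones that (6) computes. The submatrix on the other variables is $\succeq\theta_\ell I$. Each further column is obtained from one solve of the form (6), in $\tilde O(\sqrt{k/\lambda})$ iterations. □

**Corollary 2.** Let $h_j$ be the eigenvalues of $H$. Discard all $E$ within $\delta/(4p)$ of some $h_j$, a set of measure at most $\delta/2$. Over the rest of $[-1,1]$, the integral of $\sum_j|h_j-E|^{-1}$ is at most $2p\log(8p/\delta)$. By Markov's inequality, outside a further set of measure $\delta/2$,

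$$\sum_j\frac1{|h_j-E|}\le\frac{4p}\delta\log\frac{8p}\delta .$$

For such $E$, put $M=(H-EI)/2$ and $A=M^2$. A product with $A$ costs $O(m)$. We may take $\kappa=(8p/\delta)^2$, and

$$K(A)\le\frac{8p}\delta\log\frac{8p}\delta.$$

Since $M^{-1}=A^{-1}M$ and $\log|\det M|=\frac12\log\det A$, Theorems 2 and 3, run at accuracy $\epsilon/p$, give the resolvent and the determinant.

The projector is $(I-\operatorname{sign}M)/2$, and we use a standard quadrature for the sign function. For $0<h\le1$, put $\eta_k=e^{kh}$. For real $x\ne0$, Poisson summation gives

$$\frac{2h}\pi\sum_{k\in\mathbb Z}\frac{\eta_kx}{x^2+\eta_k^2}=\operatorname{sign}(x)\,\frac h\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-\log|x|)=\operatorname{sign}(x)+O(e^{-\pi^2/h}).$$

The eigenvalues of $M$ satisfy $\kappa^{-1/2}\le|x|\le1$. Taking $h\asymp1/\Lambda$ and keeping $|kh|=O(\Lambda)$ therefore approximates $\operatorname{sign}M$ to error $\epsilon/(10p)$ by $O(\Lambda^2)$ terms

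$$\frac{2h}\pi\,\frac{\eta_k}{1+\eta_k^2}\,MA_k^{-1},\qquad A_k=\frac{A+\eta_k^2I}{1+\eta_k^2}.$$

Each $A_k$ satisfies $A\preceq A_k\preceq I$, so $K(A_k)\le K(A)$. Apply Theorem 3 to each term, dividing the accuracy and failure probability by a sufficiently large polynomial in $p\Lambda$. This gives the projector.

The trace of the projector needs only the entries of $A_k^{-1}$ on the sparsity pattern of $M$. Theorem 2 supplies them in $O(m)$ words. Rounding the trace to the nearest integer gives the exact eigenvalue count. □
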